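# The Value of Physical Knowledge for Causal Discovery in Heteroscedastic Stochastic Dynamical Systems: Exact Efficiency Bounds and a Threshold at Hölder Exponent 1/4

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Shi and Yue (2026) model a dynamical system by a stochastic differential equation (SDE) whose drift encodes physics and whose multiplicative noise encodes a causal graph. They ask what physical knowledge contributes to learning that graph. We answer this question for one trajectory sampled $n$ times on a fixed interval, allowing feedback cycles. For smooth physics the model is locally asymptotically mixed normal with three rates: $n^{3/4}$ for the direction of each row of the causal matrix, $n^{1/2}$ for its length, and $n^{1/4}$ for the drift. We compute the Fisher information exactly, in terms of local times on the hyperplanes where the noise vanishes. We then construct an estimator that uses no physical model and attains the efficiency bound of an oracle who knows the physics. Its limit law holds for every drift with Hölder exponent above $1/4$. This exponent is sharp: below it, knowing the physics can improve the smallest detectable edge by a power of $n$.

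## 1. Introduction

Mechanistic models and causal discovery supply different kinds of information about a dynamical system. Chen, Shi and Yue (2026) combine them in the equation
$$dX_i=g_i(t,X)\,dt+(A_i^\top X)\,dW_i,$$
where $g$ is a physical model and the support of $A$ is an unknown causal graph. They estimate $A$ by a stabilized Gaussian quasi-likelihood. Their guarantees concern edges of strength at least of order $n^{-1/2}$, under mixing and incoherence conditions on an Euler scheme.

Guarantees for one estimator do not measure what the physics contributes. For that, one must compare the best procedure that knows $g$ with the best procedure that does not.

> *Research Question: What is the best possible accuracy for the causal matrix, and when does it require knowledge of the physics?*

There are two difficulties. *First*, the noise of node $i$ vanishes on a hyperplane that the path crosses. The diffusion matrix changes rank there, so the likelihood theory of elliptic diffusions does not apply. Yet almost all information about the parents of $i$ comes from these crossings. *Second*, near the hyperplane the drift and the noise contribute equally to an increment. The usual reason for ignoring the drift at high frequency therefore fails.

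### 1.1 Main Contributions

**The exact information.** Theorem 1 proves local asymptotic mixed normality (LAMN) for the sampled SDE, with an explicit information form. Corollary 2 gives the resulting bound for all estimators, including those that know the physics. No stationarity, mixing, incoherence or acyclicity is assumed.

**An efficient estimator without physics.** Theorem 3 attains this bound, including its constant, without using $g$. It also gives a calibrated test for each edge.

**A sharp threshold.** The estimator needs a drift with Hölder exponent $\beta>1/4$. For $\beta<1/4$, Theorem 4 gives a system in which an edge of strength $n^{-(2+\beta)/3}/\log n$ cannot be detected without the physics, while the physics permits accuracy $n^{-3/4}$.

## 2. Literature Review

**Causal Discovery with SDEs.** Bento, Ibrahimi and Montanari (2010) recover drift networks under additive noise over long horizons. Y. Wang et al. (2023) study identifiability of linear SDEs with multiplicative noise. Chen, Shi and Yue allow growing dimension. We keep the dimension and horizon fixed and study the exact SDE, so our results are not a special case or an extension of their sample-size bounds.

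**Likelihood Theory for Diffusions.** LAMN theory is due to Jeganathan (1982). Gobet (2001) proved it at rate $n^{1/2}$ for elliptic diffusions, and we use his Malliavin representation of scores. Fukasawa and Ogihara (2020) and Gloter and Yoshida (2020) study degenerate diffusions whose noise has constant rank. F.-Y. Wang (2011) gives derivative formulas for Grushin operators, which describe our local model. We know of no earlier LAMN theorem with a Grushin singularity and a local-time information.

**Heteroscedastic Regression.** Baby et al. (2023) exploit observations near a zero-noise hyperplane to obtain fast rates under independent Gaussian designs. L. Wang et al. (2008) show that a rough mean limits variance estimation, and find the exponent $1/4$ for constant variance in a regular design. Our use of differences and of a random mean follows their ideas. We also use Le Cam's rounded one-step construction (Le Cam and Yang, 2000) and Bickel's (1982) approach to adaptation. Lemma 6 adapts local-time approximations of Jacod (1998).

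## 3. Causal Coupling Near Vanishing Noise

**Formulation.** Consider a nonexplosive solution, with deterministic $X_0$, of
$$dX_j=g_j(t,X)\,dt+H_j(X)\,dW_j,\qquad H_j(x)=A_{j0}+\sum_{l=1}^pA_{jl}x_l,\qquad j\in[p]. \tag{1}$$
The linear model of Chen, Shi and Yue has $A_{j0}=0$. For $l\ne j$ there is an edge $l\to j$ if $A_{jl}\ne0$. We observe $X$ at $t_k=k\Delta$, where $\Delta=T/n$. Write $\varepsilon=\sqrt\Delta$, $\langle u\rangle=(1+u^2)^{1/2}$, and $E_k$ for expectation given the past at $t_k$.

Node $j$ is *silent* on $\mathcal Z_j=\{H_j=0\}$ and *active* elsewhere. Let $L^j$ be the local time of $H_j(X)$ at zero, normalized as in Tanaka's formula. Put
$$v_j(x)=\sum_{l\in[p]\setminus\{j\}}A_{jl}^2H_l(x)^2 .$$
A point is *regular* if $H_j^2+v_j>0$ for all $j$, that is, if every silent node has an active parent.

### 3.1 A Heuristic Motivation

Fix a node $i$ and set
$$u_k=H_i(X_{t_k})/\varepsilon,\qquad Y_k=\{X_i(t_{k+1})-X_i(t_k)\}/\Delta .$$
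About $1/\varepsilon$ steps have $u_k=O(1)$, and on these steps $Y_k=O(1)$. Moving $\mathcal Z_i$ by $\varepsilon$, or changing $g_i$ by a constant, changes the law of each such $Y_k$ by a constant amount. Averaging suggests accuracies $\varepsilon^{3/2}$ and $\varepsilon^{1/2}$.

A drift that oscillates by $\varepsilon^\beta$ between steps adds variance $\varepsilon^{2\beta}$. This is comparable with $\varepsilon^{1/2}$ at $\beta=1/4$. The proofs do not rely on this discussion.

### 3.2 Problem Setup

**Assumption 1.** Every node is active at $X_0$, and the nonempty sets $\mathcal Z_j$ are distinct.

**Assumption 2 (Smooth physics).** The drift is autonomous and $C^\infty$. Almost surely, $X$ stays in the open set $\mathcal O$ where every node is active or descends from an active node.

The condition on $\mathcal O$ holds in two basic cases.

- All $A_{j0}$ vanish, $p\ge2$, the matrix $(A_{jl})$ is invertible, the graph is strongly connected, and $g(0)=0$. Then $\mathcal O=\mathbb R^p\setminus\{0\}$.
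- Every node is, or descends from, a node with constant nonzero noise. Then $\mathcal O=\mathbb R^p$. This includes acyclic graphs whose roots have constant noise.

Rows of $A$ are defined only up to sign. Fix a node $i$ and an index $o\in[p]$ with $A_{io}>0$, and write
$$H_i(x)=A_{io}\{x_o+\vartheta^\top\phi(x)\},\qquad \phi(x)=(1,x_{-o}).$$
The vector $\vartheta$ determines the parents of $i$, and it is our target. Entries known to be zero may be removed from $\vartheta$ and $\phi$.

The fast rates occur on the event $\{L^i_T>0\}$. Near a regular zero, $H_i(X)$ is a time-changed Brownian motion with drift. For regular paths this event is therefore almost surely the event of hitting $\mathcal Z_i$ before $T$.

### 3.3 The Local Model

For independent standard Brownian motions $B,B'$ and $u\in\mathbb R$, define
$$y=\int_0^1(u+B'_r)\,dB_r,\qquad d=B'_1,\qquad m=u+d/2. \tag{2}$$
By the Cameron–Martin formula for Brownian bridges (Borodin and Salminen, 2002), the conditional density of $y$ is
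$$f(y\mid m,d)=\frac1\pi\int_0^\infty\cos(\lambda y)\sqrt{\frac{\lambda}{\sinh\lambda}}\,\exp\Big\{-m^2\lambda\tanh\frac\lambda2-\frac{d^2}2\Big(\frac\lambda2\coth\frac\lambda2-1\Big)\Big\}\,d\lambda. \tag{3}$$
Put
$$\psi_1=\partial_m\log f,\qquad \psi_2=-\partial_y\log f,\qquad J_l(u)=E\,\psi_l(y,m,d)^2,\qquad \kappa_l=\int_{\mathbb R}J_l(u)\,du .$$
The universal constants $\kappa_1,\kappa_2$ are positive and finite (Lemma 5). The information for $\vartheta$ will be
$$\Gamma=\kappa_1A_{io}^2\int_0^T\frac{\phi\phi^\top}{v_i^{3/2}}(X_t)\,dL^i_t .$$

The *frozen variables* of node $i$ at step $k$ are (2) with $x=X_{t_k}$, $u=u_k/\sqrt{v_i(x)}$, and
$$B=B_i,\qquad B'=v_i(x)^{-1/2}\sum_{j\ne i}A_{ij}H_j(x)B_j,\qquad B_j(r)=\frac{W_j(t_k+r\Delta)-W_j(t_k)}{\varepsilon}. \tag{4}$$
Let $\psi_{l,ik}$ be $\psi_l$ at these variables. Terms containing $\psi_{l,ik}$ are set to zero if $|H_i(x)|>\sqrt\varepsilon$ or $v_i(x)=0$.

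## 4. Causal Graph Estimation

Fix an odd $\chi\in C_c^\infty(\mathbb R)$ with $\int u\chi(u)\,du=1$. Fix a smooth cutoff $0\le\omega\le1$ equal to one on $[-1,1]$ and supported in $[-2,2]$. Let $M=\log n$ and $R=\lceil e^{\sqrt{\log n}}\rceil$. We regularize and recenter the score:
$$\psi^*=\omega(m/M)\,\omega(d/M)\,\frac{\partial_mf}{f+1/M},\qquad \psi=\psi^*-\int\psi^*f\,dy .$$

For a block of $R$ triples $(y_l,m_l,d_l)$, put $w_l=\omega(m_l/2M)\,\omega(d_l/2M)$ and $\bar y=\sum w_ly_l/\sum w_l$. Define
$$F=\sum_l\psi(y_l-\bar y,m_l,d_l),\qquad \Psi=F-\int F\prod_lf(y_l\mid m_l,d_l)\,dy_l . \tag{5}$$
Here $F=0$ whenever $\sum w_l<1$. The statistic $\Psi$ is even in the vector $y$ and is unchanged by a common shift of its entries. These two symmetries remove the drift.

**Algorithm 1.** Write $\phi_k=\phi(X_{t_k})$.

1. For each $j$, regress $\{X_j(t_{k+1})-X_j(t_k)\}^2/\Delta$ on the monomials of degree at most two in $X_{t_k}$. Let $\tilde A_j\tilde A_j^\top$ be the best positive semidefinite rank-one approximation to the fitted quadratic form in $(1,x)$, with $\tilde A_{io}>0$. Round $\tilde A$ to multiples of $\varepsilon$. Form the plug-in quantities $\tilde\vartheta$, $\tilde v$ and $\tilde u_k=\{X_o(t_k)+\tilde\vartheta^\top\phi_k\}/\varepsilon$.

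2. Compute
$$\check\vartheta=\tilde\vartheta+\frac{\varepsilon}{4\tilde A_{io}^2}\Big(\sum_k\tilde u_k\chi(\tilde u_k)\phi_k\phi_k^\top\Big)^{-1}\sum_k\chi(\tilde u_k)\phi_k(Y_{k+1}-Y_k)^2$$
and round it to multiples of $\varepsilon^{3/2}$. Put $\check H(x)=\tilde A_{io}\{x_o+\check\vartheta^\top\phi(x)\}$ and
$$\hat\Gamma=\kappa_1\tilde A_{io}\,\varepsilon\sum_k\tilde u_k\chi(\tilde u_k)\,\tilde v(X_{t_k})^{-1/2}\phi_k\phi_k^\top .$$

3. Split the steps into blocks of length $R$. Keep a complete block if its first observation $x$ satisfies $|\check H(x)|\le\varepsilon\sqrt R\,M^2$. On it, evaluate $\Psi$ at
$$y_k=\frac{Y_k}{\sqrt{\tilde v(x)}},\quad m_k=\frac{\check H(X_{t_{k+1}})+\check H(X_{t_k})}{2\varepsilon\sqrt{\tilde v(x)}},\quad d_k=\frac{\check H(X_{t_{k+1}})-\check H(X_{t_k})}{\varepsilon\sqrt{\tilde v(x)}} .$$
Return
$$\hat\vartheta=\check\vartheta+\varepsilon^2\,\hat\Gamma^{-1}\sum_{\text{kept blocks}}\tilde A_{io}\,\tilde v(x)^{-1/2}\phi(x)\,\Psi .$$

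Undefined inverses are set to zero. The algorithm uses neither $g$ nor its smoothness.

## 5. Main Theoretical Results

The lemmas are stated in Appendix A and proved in Appendix B. In the proofs, $\mathcal K$ is a compact set of regular points. Sums and integrals stop when $X$ leaves $\mathcal K$, and the drift is cut off outside a neighborhood of $\mathcal K$. Letting $\mathcal K$ increase covers every regular path.

### 5.1 Statistical Limits under Known Physics

Let $h=(a,\rho,b)$, where $a,b:\mathbb R^p\to\mathbb R^p$ are smooth and $\rho\in\mathbb R^p$. Let $P_h^n$ be the law of the sample after the replacements
$$H_j\to(1+\Delta^{1/2}\rho_j)H_j+\Delta^{3/4}a_j,\qquad g_j\to g_j+\Delta^{1/4}b_j ,$$
with the process killed if it explodes.

**Theorem 1 (LAMN with Three Rates).** *Under Assumptions 1 and 2,*
$$\log\frac{dP_h^n}{dP_0^n}=S_n(h)-\tfrac12I(h)+o_P(1),$$
*where $S_n$ is linear in $h$, $S_n(h)$ converges stably to $N(0,I(h))$, and*
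$$I(h)=\sum_{i=1}^p\Big\{2T\rho_i^2+\int_0^T\frac{\kappa_1a_i^2+\kappa_2b_i^2}{v_i^{3/2}}(X_t)\,dL_t^i\Big\}. \tag{6}$$
*The expansion also holds along bounded sequences in any finite-dimensional space of directions.*

There are no cross terms in (6). In particular, the causal matrix and the physics are orthogonal.

*Proof.* By Lemma 7 the path is regular. Cutting off $g,a,b$ changes each transition law from $\mathcal K$ by $O(\Delta^q)$ in total variation, for every $q$. By Markov's inequality, this does not affect the expansion below.

*Step 1: a compact family of transitions.* For a step starting at $x\in\mathcal K$, put
$$\ell_i=(H_i(x)^2+\Delta)^{1/2},\qquad c_i=H_i(x)/\ell_i,\qquad s_i=\varepsilon/\ell_i .$$
Write $X_{t_k+r\Delta}=x+\varepsilon\,\ell\odot Z_r$. Then $Z_0=0$ and
$$dZ_i=(s_ig_i+\mu_ib_i)\,dr+\Big\{(1+\lambda_i)\Big(c_i+s_i\sum_jA_{ij}\ell_jZ_j\Big)+\mu_ia_i\Big\}\,dB_i, \tag{7}$$
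where $g,a,b$ are evaluated at $x+\varepsilon\,\ell\odot Z$. The null has $\zeta=(\mu,\lambda)=0$. The alternative has $\mu_i=\sqrt\varepsilon\,s_i$ and $\lambda_i=\varepsilon\rho_i$.

Let $\Pi$ be the closure of the possible values of $\pi=(x,\varepsilon,\ell,c,s)$. It is compact. For a varying direction $h$, include its coefficients in $\pi$.

Let $V_i$ be the diffusion fields of (7) at $\zeta=0$. Then $V_i(0)=c_ie_i$. If $c_i=0$, then $s_i=1$, $H_i(x)=0$, and
$$[V_j,V_i](0)=A_{ij}H_j(x)e_i .$$
By regularity this is nonzero for some $j$. Thus Hörmander's condition holds at the origin uniformly on $\Pi$, and Lemma 8 applies.

*Step 2: the likelihood expansion.* Let $\xi_k=\zeta_k^\top S(\pi_k)$, where $S$ is the score in Lemma 8. Since $s_i=\langle H_i/\varepsilon\rangle^{-1}$, Lemma 6(a) gives $\sum|\zeta_k|^2=O_P(1)$. Also $\max|\zeta_k|\to0$.

The square root of the $k$th likelihood ratio is $1+\xi_k/2+r_k$, where
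$$E_k\xi_k=0,\qquad E_k(\xi_k^4+r_k^2)\le C|\zeta_k|^4,\qquad E_kr_k=-\tfrac18E_k\xi_k^2+O(|\zeta_k|^3).$$
The last identity follows from $\int\sqrt{pq}=1-\frac12\|\sqrt p-\sqrt q\|_2^2$. Expanding the logarithm gives
$$\log\frac{dP_h^n}{dP_0^n}=\sum_k\xi_k-\tfrac12\sum_kE_k\xi_k^2+o_P(1).$$

*Step 3: identification of the scores.* Consider points of $\Pi$ with $\varepsilon=0$. If all nodes are active and $\mu=0$, then $Z_i=(1+\lambda_i)c_iB_i$. Hence $S^{\lambda_i}=B_i(1)^2-1$.

Suppose next that only node $i$ is silent and $s_i>0$. Vary $\mu_i$ alone. Then $Z_j=c_jB_j$ for $j\ne i$, and
$$\frac{Z_i(1)-s_ig_i}{s_i\sqrt{v_i}}=\frac{\mu_ib_i}{s_i\sqrt{v_i}}+\int_0^1\Big(\frac{c_i+\mu_ia_i}{s_i\sqrt{v_i}}+B'_r\Big)\,dB_i(r).$$
Given the other coordinates of $Z_1$, the process $B'$ is a Brownian bridge. Therefore
$$s_iS^{\mu_i}=v_i^{-1/2}(a_i\psi_1+b_i\psi_2).$$
Accordingly, with coefficients evaluated at $X_{t_k}$ and $B_i$ as in (4), define
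$$S_n(h)=\sum_{i,k}\Big\{\sqrt\varepsilon\,\frac{a_i\psi_{1,ik}+b_i\psi_{2,ik}}{\sqrt{v_i}}+\varepsilon\rho_i\big(B_i(1)^2-1\big)\Big\}. \tag{8}$$

Compare the first summand with $\sqrt\varepsilon\,s_iS^{\mu_i}(\pi_k)$. The conditional mean square of their difference is at most $C\varepsilon\langle u_k\rangle^{-2}$. On the set
$$\{|u_k|\le K,\ \min_{j\ne i}|H_j|\ge\delta\}$$
it is uniformly $o(\varepsilon)$, by compactness and the continuity in Lemma 8. By Lemma 6, the remaining steps contribute asymptotically at most
$$C\Big(K^{-1}L_T^i+\int1\{\min_{j\ne i}|H_j|\le2\delta\}\,dL^i\Big).$$
This tends to zero as $K\to\infty$ and $\delta\to0$, by Lemma 7(b).

For the second summand the corresponding error is $O(\Delta)$, and is $o(\Delta)$ when $\min_j|H_j|\ge\delta$. The expected fraction of other steps is $O(\delta)$. Thus $\sum\xi_k=S_n(h)+o_P(1)$, and the two sums have asymptotically equal predictable variances.

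*Step 4: the limit law.* The functions $\psi_1,\psi_2$ are orthogonal by parity in $y$. Lemma 6(c) gives
$$\varepsilon\sum_k\frac{a_i^2}{v_i}J_1\Big(\frac{u_k}{\sqrt{v_i}}\Big)\to\kappa_1\int\frac{a_i^2}{v_i^{3/2}}\,dL^i ,$$
and likewise for $b_i$. The terms with $\rho_i$ give $2T\rho_i^2$.

A cross term between the $\psi$ terms of nodes $i\ne j$ requires $|H_j|\le\sqrt\varepsilon$. These cross terms vanish by Cauchy–Schwarz and Lemma 7(b). The covariances of the $\psi$ terms with the $\rho$ terms, or with increments of $W$, sum to at most
$$C\varepsilon^{3/2}\sum_k\langle u_k\rangle^{-1}=O_P(\sqrt\varepsilon\log n).$$
The $\rho$ terms are uncorrelated with increments of $W$, and the conditional fourth moments sum to $O_P(\varepsilon)$. Result (J) of Appendix A completes the proof. ∎

Let $P_t$ correspond to $\vartheta+\Delta^{3/4}t$, with everything else fixed. This is the direction $a_i=A_{io}t^\top\phi$. Its information is $t^\top\Gamma t$ and its score is $t^\top S_n^\vartheta$, where
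$$S_n^\vartheta=\sqrt\varepsilon\sum_k\nu(X_{t_k})\,\psi_{1,ik},\qquad \nu=A_{io}\phi/\sqrt{v_i}.$$

**Corollary 2 (Oracle Efficiency Bound).** *Let Assumptions 1 and 2 hold, and let $\mathcal C$ be bounded, open, convex and symmetric. Every estimator $\vartheta_n^*$, even one given $g$, $A_{io}$ and the other rows of $A$, satisfies*
$$\lim_{K\to\infty}\limsup_n\inf_{|t|\le K}P_t\big(\Delta^{-3/4}(\vartheta_n^*-\vartheta)-t\in\mathcal C\big)\le P\big(L_T^i>0,\ \Gamma^{-1/2}\mathcal N\in\mathcal C\big), \tag{9}$$
*where $\mathcal N$ is an independent standard normal vector.*

*Proof.* We use the standard Bayes argument. The limiting likelihood ratios have mean one, so the alternatives are contiguous. Give $t$ the prior $N(0,\sigma^2\mathrm{Id})$. By Theorem 1, the limiting posterior is Gaussian with covariance $(\Gamma+\sigma^{-2}\mathrm{Id})^{-1}$. Anderson's inequality bounds the left side of (9) by
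$$P\big((\Gamma+\sigma^{-2}\mathrm{Id})^{-1/2}\mathcal N\in\mathcal C\big).$$
Let $\sigma\to\infty$ and use Lemma 7(c). ∎

### 5.2 Statistical Guarantees under Unknown Physics

Call the drift *$\beta$-Hölder at node $i$* if $g$ is measurable and locally bounded and, on compact sets,
$$|g_i(t,x)-g_i(t',x')|\le C\big(|t-t'|^{1/2}+|x-x'|\big)^\beta. \tag{10}$$
Let $\mathcal E$ be the event that the path is regular on $[0,T]$ and $\Gamma$ is positive definite. Under Assumption 2, Lemma 7 gives $\mathcal E=\{L_T^i>0\}$ almost surely.

**Theorem 3 (Efficiency without Physics).** *Let Assumption 1 hold, and let the drift be $\beta$-Hölder at node $i$.*

1. *If $\beta\ge1/4$, then $\check\vartheta-\vartheta=O_P(\Delta^{3/4})$ on $\mathcal E$.*
2. *If $\beta>1/4$, then on $\mathcal E$ we have $\hat\Gamma\to\Gamma$ in probability and*
$$\Delta^{-3/4}(\hat\vartheta-\vartheta)=\Gamma^{-1}S_n^\vartheta+o_P(1)\longrightarrow N(0,\Gamma^{-1})\quad\text{stably}. \tag{11}$$
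3. *Under Assumption 2, $\hat\vartheta$ attains equality in (9).*

In particular, if the edge $j\to i$ is absent, then $\Delta^{-3/4}\hat\vartheta_j/(\hat\Gamma^{-1})_{jj}^{1/2}$ is asymptotically standard normal given $\mathcal E$.

*Proof.* We may take $\beta\le1/2$. Write $v=v_i$.

*Step 1: the first estimator.* The regression responses have conditional mean $H_j^2+O(\varepsilon)$ and bounded conditional variance. The normalized design matrix converges to the Gram matrix of the monomials along the path.

This matrix is nonsingular. Indeed, a polynomial that vanishes along the path has zero quadratic variation. Near time zero all nodes are active, so its partial derivatives also vanish along the path there. By induction on the degree, the polynomial is zero. Hence $\tilde A-A=O_P(\varepsilon)$, up to row signs.

Because of the rounding, $\tilde A$ takes a bounded number of values on an event of probability arbitrarily close to one. We may therefore treat it as deterministic. The same will apply to $\check\vartheta$ once its rate is known.

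*Step 2: the second estimator.* The vector $\eta=(\vartheta-\tilde\vartheta)/\varepsilon$ is bounded, and $u_k=A_{io}(\tilde u_k+\eta^\top\phi_k)$. For bounded $u_k$, Lemma 9 with two steps gives
$$E_k(Y_{k+1}-Y_k)^2=2u_k^2+2v(X_{t_k})+O(\Delta^\beta). \tag{12}$$
The cross term between $e$ and $y^\circ$ in that lemma vanishes on reversing the sign of $B_i$.

Multiply both sums in the definition of $\check\vartheta$ by $\varepsilon$. Replacing the squared difference by its conditional mean costs $O_P(\sqrt\varepsilon)$, as one sees by separating even and odd $k$. Put $D=\int\phi\phi^\top v^{-1}dL^i$. Since $\chi$ is odd, Lemma 6(b) shows that the two sums equal
$$A_{io}D+O_P(\sqrt\varepsilon)\qquad\text{and}\qquad4A_{io}^3D\eta+O_P(\sqrt\varepsilon+\Delta^\beta).$$
This proves part 1. The same lemma gives $\hat\Gamma\to\Gamma$.

*Step 3: expansion of a block.* By Lemma 6(a) with mesh $R\Delta$, the expected number of kept blocks is at most
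$$CM^2/(\varepsilon\sqrt R). \tag{13}$$
Fix a kept block starting at $x$, and let $E_b$ denote expectation given the past at its start. Write $O_*(\delta)$ for a variable whose conditional $L^q$ norms are at most $\delta\Delta^{-o(1)}$, for each $q$.

Extend (4) over the block. Let $(y_l^\circ,m_l^\circ,d_l^\circ)$ be the triple (2) for its $l$th step, and mark statistics of these variables by $\circ$. Given $(m^\circ,d^\circ)$, the $y_l^\circ$ are independent with densities (3). Put $\theta=\nu(x)^\top(\vartheta-\check\vartheta)/\varepsilon=O(\sqrt\varepsilon)$. Lemma 9 gives
$$y_l=y_l^\circ+\text{const}+e_l+O_*(\Delta^\beta),\qquad m_l=m_l^\circ-\theta+O_*(\varepsilon),\qquad d_l=d_l^\circ+O_*(\varepsilon),$$
where $e_l=O_*(\Delta^{\beta/2})$ does not depend on $B_i$.

By Lemma 5, the first two derivatives of $\Psi$ are bounded by $(RM)^C$ times a fixed polynomial in the size of its arguments. Shift invariance and Taylor's formula yield
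$$\Psi=\Psi^\circ+e\cdot\nabla_y\Psi^\circ-\theta\sum_l\partial_{m_l}\Psi^\circ+O_*(\Delta^\beta).$$

The first term is centered by (5). The second is centered because it changes sign with $B_i$. Differentiating the identity $\int\Psi\prod f=0$ gives
$$-E_b\sum_l\partial_{m_l}\Psi^\circ=E_b[\Psi^\circ\Sigma^\circ],\qquad \Sigma^\circ=\sum_l\psi_1(y_l^\circ,m_l^\circ,d_l^\circ).$$

Now multiply by $\sqrt\varepsilon\,\nu(x)$ and sum over blocks. By (13), the centered parts of the two linear terms have total variance at most $\Delta^{\beta-o(1)}$. The remainders contribute at most
$$\varepsilon^{-1/2}\Delta^{\beta-o(1)}=\Delta^{\beta-1/4-o(1)}\to0 .$$
This is where $\beta>1/4$ is used. Replacing $\nu$ by its plug-in value produces an error no larger. We obtain
$$\sqrt\varepsilon\sum\nu\Psi=\sqrt\varepsilon\sum\nu\Psi^\circ+\Big(\varepsilon\sum\nu\nu^\top E_b[\Psi^\circ\Sigma^\circ]\Big)\frac{\vartheta-\check\vartheta}{\varepsilon^{3/2}}+o_P(1). \tag{14}$$

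*Step 4: removing the drift loses no information.* Condition on $(m^\circ,d^\circ)$ and let $N=\sum w_l$. At most $N$ summands of $F$ are not identically zero, so assume $N\ge1$. The $y_l^\circ$ are independent and symmetric, and $\partial_y\psi$ is odd. Hence
$$\|\bar y^\circ\|_4\le CM/\sqrt N,\qquad\Big\|\sum_l\partial_y\psi_l^\circ\Big\|_4\le M^C\sqrt N,$$
where $\psi_l^\circ=\psi(y_l^\circ,m_l^\circ,d_l^\circ)$. A second-order expansion in $\bar y^\circ$ gives
$$\Big\|\Psi^\circ-\sum_l\psi_l^\circ\Big\|_2\le M^C .$$
By (13), $\varepsilon$ times the sum of these squared errors has expectation $O(M^C/\sqrt R)\to0$.

In the local model, $E(\psi-\psi_1)^2\le E(\psi^*-\psi_1)^2\le J_1(u)$. The left side tends to zero locally uniformly in $u$, by pointwise convergence and the fourth-moment bound of Lemma 5. Lemmas 6(a) and 9 therefore give
$$\varepsilon\sum E_b(\Psi^\circ-\Sigma^\circ)^2\to0\quad\text{in probability}. \tag{15}$$

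Freezing at the start of each step instead of each block changes $\nu\psi_l^\circ$ by a martingale difference of size $O_*(\varepsilon)$. We can then replace $\psi$ by $\psi_1$ as above. With probability tending to one, every step of a discarded complete block has $|u_k|\ge M$. These steps are negligible by Lemma 6(a), and so is the last incomplete block. Thus
$$\sqrt\varepsilon\sum\nu\Psi^\circ=S_n^\vartheta+o_P(1).$$

By (15), we may replace $E_b[\Psi^\circ\Sigma^\circ]$ in (14) by $E_b(\Sigma^\circ)^2=E_b\sum_lJ_1(u+B'_l)$. Dropping $E_b$ costs a martingale of variance $\varepsilon\Delta^{-o(1)}$. By Lemmas 9 and 6(c), the matrix in (14) therefore converges to $\Gamma$.

This proves the expansion in (11). The argument for stable convergence of $S_n^\vartheta$ in Theorem 1 involves one node and needs no smoothness of $g$.

*Step 5: attainment.* Under Assumption 2, combine (11) with Theorem 1 along $t_n\to t$. The limiting likelihood ratio changes the conditional law of the score from $N(0,\Gamma)$ to $N(\Gamma t,\Gamma)$. By Fatou's lemma, the success probability under $P_{t_n}$ is asymptotically at least the right side of (9). ∎

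### 5.3 Rough ODE Misspecification

Consider the system
$$dX_1=dW_1,\qquad dX_2=dW_2,\qquad dX_3=g_3(t,X_1,X_2)\,dt+(X_1+\vartheta X_2)\,dW_3,$$
started at $(1,1,0)$. Let $\mathcal G_\beta$ contain the functions $g_3$ bounded by one that satisfy (10) globally with $C=1$. They represent errors in the nominal physical model $g_3=0$.

**Theorem 4 (Sharpness of the Exponent 1/4).**

1. *Let $0<\beta<1/4$, and let $g_3\in\mathcal G_\beta$ be unknown. For every test of $\vartheta=0$ against $\vartheta=\Delta^{(2+\beta)/3}/\log n$, the two worst-case error probabilities sum to at least $1-o(1)$.*
2. *If $g_3$ is known, or if $\beta\ge1/4$, there is an estimator with error $O_P(\Delta^{3/4})$ on the event that $X_1$ hits zero before $T$. This holds uniformly over $\mathcal G_\beta$, along every sequence $\vartheta\to0$.*

*Proof.* *For the first statement*, let $\vartheta$ be the alternative value and set
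$$\eta=\vartheta/\varepsilon,\qquad N=\eta^2\varepsilon^{-1}\log n,\qquad \delta=\sqrt{\eta N}=\varepsilon^\beta/\log n,\qquad w=N^{-1/2}.$$
Since $\beta<1/4$, we have $N\to\infty$. Also $N\le1/\varepsilon$ for large $n$.

With $u=x_1/\varepsilon$, the edge changes $H_3^2/\Delta$ by $q=2\eta ux_2+\eta^2x_2^2$. Fix $K$ and put
$$q_1=q\,\omega(u/\sqrt N)\,\omega(x_2/K),\qquad q_2=q\,\{\omega(u/N)-\omega(u/\sqrt N)\}\,\omega(x_2/K).$$
Then $|q_1|\le C\eta\sqrt N$ and $|q_2|\le C\eta N$. Both are $C\eta/\varepsilon$-Lipschitz.

Let $\gamma_w(r)$ be $\min\{1,r/w,(1-r)/w\}$, normalized to have integral one on $[0,1]$. Take independent standard normal variables $\xi_k$. For $0\le r\le1$, define
$$g^\pm(t_k+r\Delta,x)=\xi_k\Big\{\delta\gamma_1(r)\pm\frac{\gamma_w(r)q_1(x)+\gamma_1(r)q_2(x)}{4\delta}\Big\}.$$
These functions are continuous, and
$$|g^\pm|+\Delta|\partial_tg^\pm|+\varepsilon|\nabla g^\pm|\le C\delta\max_k|\xi_k| .$$
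Their Hölder norms are therefore $O_P(\delta\varepsilon^{-\beta}\sqrt{\log n})=o_P(1)$. So they belong to $\mathcal G_\beta$ with probability tending to one.

Use $g^+$ under the null and $g^-$ under the alternative, and reveal the whole path of $(X_1,X_2)$. Write
$$Q_k=\int u^2,\qquad D_k=\int(\gamma_wq_1+\gamma_1q_2),$$
with integrals in $r$ along the $k$th step. After averaging over $\xi$, the $Y_k$ are conditionally independent centered Gaussians. Their variances under the two hypotheses are
$$Q_k+\Big(\delta+\frac{D_k}{4\delta}\Big)^2\qquad\text{and}\qquad Q_k+\int q+\Big(\delta-\frac{D_k}{4\delta}\Big)^2 .$$
The difference is
$$\int q-D_k=\int(1-\gamma_w)q_1+\int(1-\gamma_1)q_2+\int(q-q_1-q_2).$$

Suppose that $\sup|X_2|\le K$. The functions $1-\gamma_w$ and $1-\gamma_1$ have integral zero, and $\|1-\gamma_w\|_1\le Cw$. The second term vanishes unless $|u|$ reaches $\sqrt N$ during the step. The third vanishes unless it reaches $N$. Together with the lower bound on $Q_k$ in Lemma 5, this gives
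$$\Big(\frac{\int q-D_k}{Q_k}\Big)^2\le\Xi_k\,\frac{\eta^2}{\langle u_k\rangle^2}\Big\{\frac1N+\min\Big(1,\frac{\langle u_k\rangle^2}{N^2}\Big)\Big\}.$$
Here $u_k=X_1(t_k)/\varepsilon$, and $\Xi_k$ is independent of the past with bounded mean.

The left side bounds the squared Hellinger distance between the two Gaussians, up to a constant. The factor multiplying $\Xi_k$ has integral $O(\eta^2/N)$ in $u_k$. For $k\ge1$, the density of $u_k$ is at most $\varepsilon/\sqrt{t_k}$. The expected sum of squared Hellinger distances on our event is thus
$$O\big(\eta^2/(\varepsilon N)+\eta^2\big)=O(1/\log n).$$
The two mixtures consequently have total variation distance at most $P(\sup|X_2|>K)+o(1)$. Let $K\to\infty$.

*For the second statement*, run the first two steps of Algorithm 1 with regressors in $(x_1,x_2)$ only and $\phi=x_2$. If $\beta\ge1/4$, the bounds in the proof of Theorem 3 are uniform over $\mathcal G_\beta$.

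If $g_3$ is known, put $\bar g_k=\Delta^{-1}\int_{t_k}^{t_{k+1}}g_3\,dt$. Subtract the known quantity $E_k(\bar g_{k+1}-\bar g_k)^2$ from the squared difference. Since $\bar g_k$ is independent of $W_3$, (12) then holds without a remainder.

In both cases the matrix $D$ does not depend on $g_3$. By Tanaka's formula it converges, as $\vartheta\to0$, to its value at zero. That value is positive on the stated event. ∎

## 6. Conclusion

For smooth systems, the best accuracy for the causal structure of a node is given by (9), and an estimator with no physical model attains it. Physical knowledge can change the rate when the unmodeled drift has Hölder exponent below $1/4$, because such a drift can imitate a causal edge.

The results have limits. The dimension is fixed and the observations are exact. Nodes with identically zero noise, which occur in the acyclic examples of Chen, Shi and Yue, are excluded. The efficiency bound is proved at smooth drifts. For $\beta<1/4$ we prove a lower bound but no matching upper bound without physics. Finite-sample performance has not been examined.

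## Appendix A. Technical Details

We use three published results.

**(H)** (Hörmander, 1967.) Suppose an SDE has smooth coefficients, and its diffusion fields and their iterated brackets span $\mathbb R^p$ on an open set $\mathcal O$. Then its law has a density that is smooth on $(0,\infty)\times\mathcal O$.

**(KS)** (Kusuoka and Stroock, 1985.) Suppose the coefficients have bounded derivatives of every positive order, and the diffusion fields and their first brackets span at the starting point. Then the determinant of the Malliavin matrix at time one has all negative moments. The bounds depend only on bounds for the coefficients and on a lower bound for the Gram matrix of these fields at the starting point.

**(J)** (Jacod, 1997, Section 3.) Let $\xi_k^n$ be square-integrable stochastic integrals against $W$ over $[t_k,t_{k+1}]$. Suppose that, in probability for each $t$,
$$\sum_{t_k<t}E_k[\xi_k^n\xi_k^{n\top}]\to V_t,\qquad \sum_{t_k<t}E_k[\xi_k^n(W_{t_{k+1}}-W_{t_k})^\top]\to0,\qquad\sum_kE_k|\xi_k^n|^4\to0,$$
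with $V$ continuous. Then $\sum_k\xi_k^n$ converges stably to $N(0,V_T)$.

**Lemma 5 (The local model).** *The density $f$ is positive, smooth and even in $y$. Each derivative of $f$, multiplied by any power of $\langle y\rangle$, is bounded by a polynomial in $(m,d)$. The scores are centered given $(m,d)$, are $L^2$-continuous in $u$, and satisfy $E\psi_l^4\le C\langle u\rangle^{-4}$. Moreover, $Q=\int_0^1(u+B'_r)^2dr$ satisfies $Q^{-1}\le\Xi\langle u\rangle^{-2}$, where $\Xi$ does not depend on $u$ and has all moments. In particular, $0<\kappa_l<\infty$.*

**Lemma 6 (Sums near a hyperplane).** *Let the drift be bounded, and stop on leaving $\mathcal K$.*

*(a) For $K\ge1$, $E\#\{k:|u_k|\le K\}\le CK/\varepsilon$. Hence $\varepsilon E\sum_{|u_k|>K}\langle u_k\rangle^{-2}\le C/K$.*

*(b) Uniformly over bounded families of smooth $G$ with common compact support in $\mathbb R\times\{v_i>0\}$,*
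$$\varepsilon\sum_kG(u_k,X_{t_k})=\int\bar G(X_t)\,dL^i_t+O_{L^1}(\sqrt\varepsilon),\qquad \bar G(x)=\frac1{v_i(x)}\int G(u,x)\,du .$$

*(c) The same identity holds with error $o_P(1)$ if $G$ is continuous and $|G|\le C\langle u\rangle^{-2}$.*

Only values of $x$ near $\mathcal K\cap\mathcal Z_i$ matter when $u$ is bounded. Thus a cutoff in $x$ may always be inserted in (b).

**Lemma 7 (Geometry of the path).** *Under Assumptions 1 and 2, the following hold almost surely.*

*(a) The path is regular on $[0,T]$.*

*(b) $\int1\{X_t\in E\}\,dL_t^i=0$ for each fixed proper affine subspace $E$ of $\mathcal Z_i$. This includes $\mathcal Z_i\cap\mathcal Z_j$ for $j\neq i$.*

*(c) $\Gamma$ is positive definite on $\{L_T^i>0\}$.*

**Lemma 8 (Uniform differentiability).** *Let $p_{\pi,\zeta}$ be the density of $Z_1$ in (7). Let $S(\pi)$ be $\nabla_\zeta\log p_{\pi,0}$ evaluated at the solution with $\zeta=0$. Then $S(\pi)$ is centered, bounded in $L^4$, and continuous from $\Pi$ to $L^2$. Uniformly on $\Pi$, for small $\zeta$,*
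$$\Big\|\sqrt{p_{\pi,\zeta}}-\sqrt{p_{\pi,0}}\big(1+\tfrac12\zeta^\top\nabla_\zeta\log p_{\pi,0}\big)\Big\|_2\le C|\zeta|^2 .$$

**Lemma 9 (Freezing).** *Assume (10) with $\beta\le1/2$. Let $x=X_{t_k}\in\mathcal K$ and $|u_k|\le N$, where $1\le N\le\Delta^{-o(1)}$. Use (4), and put $y_l^\circ=\int_l^{l+1}(u+B'_r)\,dB_r$. For $r,l\le N$, in every conditional $L^q$,*
$$\frac{H_i(X_{t_k+r\Delta})}{\varepsilon\sqrt{v_i(x)}}=u+B'_r+O(N^C\varepsilon),\qquad \frac{Y_{k+l}-g_i(t_k,x)}{\sqrt{v_i(x)}}=y_l^\circ+e_l+O(N^C\Delta^\beta).$$
*Here $e_l=O(N^C\Delta^{\beta/2})$ depends only on $t_k$, $x$ and $(B_j)_{j\ne i}$.*

## Appendix B. Proofs for the Technical Details

### B.1 Proof of Lemma 5

The Fourier transform in (3), and each of its derivatives in $(m,d)$, is a Schwartz function of $\lambda$ with seminorms bounded polynomially in $(m,d)$. This gives the derivative bounds.

Write $Q=\bar u^2+Q_0$, where $\bar u=u+\int B'$ and $Q_0=\int(B'-\int B')^2$. The variable $Q_0$ is an infinite positive combination of independent $\chi^2_1$ variables, so it has all negative moments. The bound on $Q^{-1}$ follows from
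$$\langle u\rangle^2\le2\Big\langle\int B'\Big\rangle^2(1+Q_0^{-1})\,Q .$$

Given $B'$, we have $y\sim N(0,Q)$. Thus $f$ is positive and even, and
$$\psi_1=E\Big[\frac{\bar u}{Q}\Big(\frac{y^2}{Q}-1\Big)\,\Big|\,y,d\Big],\qquad\psi_2=E\Big[\frac yQ\,\Big|\,y,d\Big].$$
Both are centered given $d$, and Jensen's inequality gives $E\psi_l^4\le CEQ^{-2}$. Continuity in $L^2$ follows by uniform integrability. Neither score vanishes identically. ∎

### B.2 Proof of Lemma 6

Write $U=H_i(X)$ and $v=v_i$. The quadratic variation of $U$ has density $v+A_{ii}^2U^2$.

(a) Tanaka's formula bounds the expected local time of $U$ uniformly in the level. On $\mathcal K$, $v$ is bounded below where $|U|$ is small. The occupation formula gives
$$E\int1\{|U_t|\le r\}\,dt\le Cr. \tag{16}$$
If $|u_k|\le K$, then with conditional probability at least $1/2$ we have $|U|\le CK\varepsilon$ throughout the step. This proves the count, since at most one step straddles the exit time. The tail bound follows by dyadic summation.

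(b) Define $\tilde G(\cdot,x)$ by applying to $G(\cdot,x)$ the Fourier multiplier
$$\frac{v(x)\xi^2/2}{1-e^{-v(x)\xi^2/2}} .$$
Then $\tilde G$ and its derivatives decrease rapidly in $u$. Moreover,
$$\int\tilde G\,du=\int G\,du,\qquad\int_0^1E\,\tilde G(u+\sqrt v\,B'_r,x)\,dr=G(u,x).$$
On one step, $U/\varepsilon=u_k+\sqrt v\,B'+O(\varepsilon\langle u_k\rangle)$ and $X-X_{t_k}=O(\varepsilon)$ in every conditional $L^q$. Hence
$$E_k\,\Delta^{-1}\!\int_{t_k}^{t_{k+1}}\tilde G(U/\varepsilon,X)\,dt=G(u_k,X_{t_k})+O(\varepsilon\langle u_k\rangle^{-2}).$$
The conditional variance of the same average is $O(\langle u_k\rangle^{-2})$. By (a),
$$\varepsilon\sum_kG(u_k,X_{t_k})=\varepsilon^{-1}\!\int\tilde G(U/\varepsilon,X)\,dt+O_{L^1}(\sqrt\varepsilon).$$

Put $\Phi(u,x)=v(x)^{-1}\int|u-u'|\,\tilde G(u',x)\,du'$. Then
$$\tfrac12v\,\Phi_{uu}=\tilde G,\qquad\Phi=\bar G|u|+O(1),\qquad\Phi_u=\bar G\operatorname{sgn}u+O(\langle u\rangle^{-2}).$$
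The last two estimates persist under differentiation in $x$. Apply Itô's formula to $\varepsilon\Phi(U/\varepsilon,X)$ and Tanaka's formula to $\bar G(X)|U|$, and subtract. The difference
$$\varepsilon^{-1}\!\int\tilde G\,dt-\int\bar G\,dL^i$$
equals $O(\varepsilon)$ plus time and Brownian integrals with integrands $O(\varepsilon+\langle U/\varepsilon\rangle^{-2})$. By (16) and the Itô isometry, it is $O_{L^1}(\sqrt\varepsilon)$.

(c) Truncate in $u$ and approximate uniformly by smooth functions. Part (a) controls both errors. ∎

### B.3 Proof of Lemma 7

Near a point of $\mathcal O$, consider the module over smooth functions generated by the fields $H_j\partial_j$ and their brackets. It is closed under brackets and contains $\partial_j$ for every active $j$. Since $[\partial_j,H_l\partial_l]=A_{lj}\partial_l$, it contains every $\partial_l$. By (H), the density of $X_t$ is locally bounded on $(0,\infty)\times\mathcal O$.

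(a) Suppose $X_t$ is irregular. Then $t>0$, and some node $i$ is silent together with all its parents. Since $X_t\in\mathcal O$, it has a parent $j\ne i$.

By Hölder continuity of the path, for large $n$ these noise coefficients are at most $\Delta^{0.45}$ on the step containing $t$. The quadratic variation of $H_i(X)$ on that step is $O(\Delta^{1.9})$. Brownian time change and Lévy's modulus then give
$$|H_i(X_{t_k})|\le\Delta^{0.9},\qquad|H_j(X_{t_k})|\le\Delta^{0.45}.$$
The two hyperplanes are distinct and intersect, so their normals are independent. On a compact subset of $(0,T]\times\mathcal O$, this event has probability $O(\Delta^{1.35})$ for each $k$. The sum over $k$ tends to zero.

(b) Let $G\ge0$ be continuous with compact support in $(0,\infty)\times\mathcal O$. The occupation approximation to local time, Fatou's lemma and the density bound give
$$E\int G(t,X_t)\,dL_t^i\le C\int dt\int_{\mathcal Z_i}G(t,x)\,dx .$$
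The mean measure is therefore absolutely continuous on $\mathcal Z_i$, where $E$ is null.

(c) Let $E_r$ be the smallest affine subspace carrying the image of $dL^i|_{[0,r]}$ under $X$. These subspaces increase, so they change finitely often. Suppose $L_T^i>0$ and $E_T\ne\mathcal Z_i$. By continuity of $L^i$, there are rationals $r<r'$ with $E_r=E_{r'}$ and $L^i_{r'}>L^i_r$. Conditionally on the past at $r$, this contradicts (b) for the restarted process. Hence $E_T=\mathcal Z_i$, and no nonzero function $c^\top\phi$ vanishes $dL^i$-almost everywhere. ∎

### B.4 Proof of Lemma 8

The solution of (7) is smooth in $(\pi,\zeta)$ in every Malliavin–Sobolev norm. By (KS), its inverse Malliavin matrix has bounded moments on a neighborhood of $\Pi\times\{0\}$. Integration by parts (Nualart, 2006, Section 2.1) gives a jointly smooth density. It also gives
$$\partial_\zeta^\alpha p=p\,E[M_\alpha\mid Z_1=\cdot\,],\qquad1\le|\alpha|\le2,$$
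with centered $M_\alpha$ bounded in every $L^q$.

The score is therefore centered and bounded in $L^4$. Since $p_{\pi,0}(Z_1)>0$ almost surely, the score is continuous in probability as a function of $\pi$, and hence in $L^2$.

Along a unit direction in $\zeta$, for $\delta>0$,
$$(\sqrt{p+\delta})''=\frac{p''}{2\sqrt{p+\delta}}-\frac{p'^2}{4(p+\delta)^{3/2}} .$$
The moment bounds on $M_\alpha$ bound this in $L^2$, uniformly in $\delta$. Apply Taylor's formula and let $\delta\downarrow0$, using Fatou's lemma. ∎

### B.5 Proof of Lemma 9

Put $X_i^\circ=x_i$ and $X_j^\circ(t)=x_j+H_j(x)\{W_j(t)-W_j(t_k)\}$ for $j\ne i$. On the time interval considered, the Burkholder–Davis–Gundy inequality gives $X-x=O(N^C\varepsilon)$. Hence $H_j(X)-H_j(x)$ and $H_i(X)$ have the same order. A second application gives
$$X-X^\circ=O(N^C\Delta).$$

Since $H_i(X^\circ)=\varepsilon\sqrt{v_i(x)}\,(u+B')$, the first expansion follows. The stochastic part of $Y_{k+l}$ is then $\sqrt{v_i(x)}\,y_l^\circ+O(N^C\varepsilon)$. Finally, set
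$$e_l=\frac1{\Delta\sqrt{v_i(x)}}\int_{t_{k+l}}^{t_{k+l+1}}\{g_i(t,X_t^\circ)-g_i(t_k,x)\}\,dt .$$
Condition (10) bounds both $e_l$ and the error made by replacing $X$ with $X^\circ$ in the drift. ∎
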